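# The Size of Optimal Continuum Logic Programs Learned from Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** ACEDIA learns a dynamical system over continuous domains by computing its optimal program, the set of all non-dominated interval rules that agree with the observed transitions. We ask how large this program can be when the system is arbitrary but the observed states are random. Fix the number $n$ of variables, and let each of $N$ states in the unit cube have bounded density given the previous ones. We prove that the expected number of rules is $O(N^{(n+3)/2})$, even if the successors are chosen after seeing all the states. It is $O(N^{(n+1)/2})$ for $n\ge2$ if the states form one trajectory, and $O(N^{n/2})$ for $n\ge3$ if the successors take boundedly many values. Each order of growth is attained by a fixed system. It follows that, for fixed $n\ge3$, the largest number of maximal empty boxes of a subset of $N$ uniform random points has expectation $\Theta(N^{n/2})$.

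**Keywords:** continuum logic programs, learning from interpretation transition, smoothed analysis, maximal empty boxes

## 1 Introduction

Learning from interpretation transition [8] builds a logic program from the observed steps of a dynamical system. Ribeiro et al. [13] extended it to real-valued variables. Their rules have an interval in the head and one interval per variable in the body, and their algorithm ACEDIA maintains every such rule that agrees with the data and is not dominated. The number of these rules limits the method. For $N$ transitions and a fixed number $n$ of variables, they state a memory bound of $O(N^{2n})$. In their experiments on small systems, the number of rules levels off as $N$ grows.

That behavior depends on how the states are collected. On a grid with $g$ values per variable there are at most $O(g^{2n})$ rules, however long one observes. Real-valued measurements do not repeat, and the program then grows without limit. The learner has no control over the system, but its observed states are often random, through sampling or through noise. *How large can the optimal program be when the states are random and the dynamics is as unfavorable as possible?*

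We answer this for fixed $n$, when each state has bounded density given the earlier ones. Each entry of Table 1 is an upper bound for all systems and is attained by one of them.

| Successors of the $N$ random states | Range | Expected number of rules |
|---|---|---|
| arbitrary | $n\ge1$ | $\Theta(N^{(n+3)/2})$ |
| the next state of the same random sequence | $n\ge2$ | $\Theta(N^{(n+1)/2})$ |
| arbitrary, with boundedly many values | $n\ge3$ | $\Theta(N^{n/2})$ |

Table 1: Size of the optimal program for the worst dynamics.

The closest earlier results concern the rules with an empty head, whose bodies are the maximal empty boxes of the observed states. Their number is $\Theta(N^n)$ in the worst case [1,5,9,11]. For uniform random points, Dumitrescu and Jiang [6] showed that its expectation is asymptotic to $\frac{(2n-2)!}{(n-1)!}N\ln^{n-1}N$. That estimate does not settle our question. A rule with a non-empty head only has to avoid the states whose successors fall outside its head, so the dynamics selects subsets of the sample. Such a subset can have polynomially more maximal empty boxes than the whole sample. We know of no earlier sharp bound for this intermediate situation.

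The bounded-density assumption comes from smoothed analysis [2,14], which has also been applied to maximal points in the plane [4]. Our upper bounds use the first-moment estimate for monotone subsequences of random points [7]. They also subdivide cells while recording which facets cross them, an idea used for Klee's measure problem [3,12]. Our lower bounds arrange staircases as in the worst-case constructions of [1,5]. The main new step is a counting theorem that assigns an exponent to each endpoint of a rule and loses no logarithmic factor.

Section 2 sets up the rules and states the counting theorem. Section 3 derives the bounds and their consequences for ACEDIA. Complete proofs are in the appendices.

## 2 Continuum Logic and Rule Counting

Section 2.1 describes optimal rules through the observations that prevent their improvement. Section 2.2 counts families of rules for which these observations are approximately located. Throughout, implicit constants depend only on $n$.

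### 2.1 Optimal Programs

A *state* is a point of $\mathbb R^n$, giving values to the variables $\mathrm v_1,\dots,\mathrm v_n$. A *transition* is a pair $(s,s')$ of states. A *rule* has the form
$$\mathrm v^{I}\leftarrow \mathrm v_1^{I_1}\wedge\dots\wedge \mathrm v_n^{I_n},$$
where the *head* $I$ is a possibly empty interval and the *body* $I_1\times\dots\times I_n$ is a product of non-empty intervals. The rule *conflicts* with $(s,s')$ if $s$ lies in the body and $s'(\mathrm v)\notin I$. A rule $R'$ *dominates* a rule $R$ with the same head variable if its body contains that of $R$ and its head is contained in that of $R$.

**Definition 1 (Optimal program).** Let $T$ be a finite set of transitions. A rule is *optimal* if it conflicts with no transition of $T$ and no other such rule dominates it. The set of optimal rules is $P_{\mathcal O}(T)$.

This is the program computed by ACEDIA [13, Def. 13, Prop. 5, Th. 3]. It suffices to count the rules for one head variable $\mathrm v$, which we now fix. We write a transition as $(x,y)$, where $x=s$ and $y=s'(\mathrm v)$.

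**Definition 2 (Bounds and observations).** A *bound* is an index $j=(k,\pm)$ with $0\le k\le n$. Its *axis* is $k$. A rule $R$ is *standard* if its body is open, say $\prod_k\,]a_k,c_k[$, and its head is a compact interval $[l,u]$ or is empty. The values of its bounds are
$$b_{k,+}(R)=c_k,\quad b_{k,-}(R)=-a_k\quad(k\ge1),\qquad b_{0,+}(R)=-u,\quad b_{0,-}(R)=l.$$
For an empty head, both $b_{0,\pm}(R)$ are $+\infty$. An *observation* $p=(x,y,\varepsilon)$ is a transition of $T$ together with a sign. We set
$$\xi_{k,\pm}(p)=\pm x_k\quad(k\ge1),\qquad \xi_{0,\varepsilon}(p)=-\varepsilon y,\qquad \xi_{0,-\varepsilon}(p)=-\infty .$$

Among standard rules, domination is the coordinatewise order on the vectors $b(R)$. A standard rule has a conflict exactly when some observation satisfies $\xi_j(p)<b_j(R)$ for all $j$.

**Definition 3 (Witness).** A *witness* of a finite bound $w$ of $R$ is an observation $p$ such that $\xi_w(p)=b_w(R)$ and $\xi_j(p)<b_j(R)$ for all $j\ne w$.

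Witnesses play the role of the defining points used in multi-objective optimization [10].

**Proposition 1.** *Every conflict-free rule is dominated by an optimal rule. A conflict-free rule is optimal if and only if it is standard and each of its finite bounds has a witness. Its head is then the hull of the values $y$ observed from its body.*

We choose a witness $p_w(R)$ for each finite bound of each optimal rule. Since an optimal rule $R'$ has no conflict,
$$\xi_j(p_w(R))<b_j(R')\ \text{ for all } j\ne w\quad\Longrightarrow\quad b_w(R')\le b_w(R).\tag{1}$$

*Example 1.* Let $n=1$, and observe the identity map at $s_1<\dots<s_N$. Put $s_0=-\infty$ and $s_{N+1}=+\infty$. For $1\le i\le k\le N$, the rule with body $]s_{i-1},s_{k+1}[$ and head $[s_i,s_k]$ is optimal. Its witnesses come from $s_{i-1},s_i,s_k,s_{k+1}$, where these are finite. Thus there are already quadratically many rules.

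### 2.2 Counting Operations

We work in one of two modes, according to which coordinates will be random.

- In *state mode*, the *position* of an observation is $x$, and $m=n$. Body bounds are *visible* and head bounds are *hidden*.
- In *pair mode*, the position is $(y,x)$, with $y$ on axis $0$, and $m=n+1$. All bounds are visible.

Positions are assumed to lie in $[0,1[^m$. A *dyadic box* is a product of intervals $[i2^{-k},(i+1)2^{-k}[\ \subseteq[0,1[$, called its *sides*. Fix a dyadic box $J$ and a real number $M\ge1$. For a dyadic box $Q\subseteq J$ of volume $|Q|$, put
$$d(Q)=\log_2(|J|/|Q|),\qquad \mu(Q)=\max(1,M|Q|).$$
A *chain* is a sequence of points that is strictly monotone on each of two distinct axes.

**Definition 4 (Spread set).** Let $K\ge1$. A finite set $X$ is *$K$-spread in $J$* if every dyadic box $Q\subseteq J$ contains at most $K(1+d(Q))\,\mu(Q)$ points of $X$, and no chain in $X\cap Q$ has more than $K(1+d(Q))\,\mu(Q)^{1/2}$ points.

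The next definition records partial knowledge about a rule. The set $W$ contains the bounds that remain to be specified. The box $Q_w$ locates the witness of $w$, and $S_w$ lists the visible bounds from which that witness has not yet been separated.

**Definition 5 (Frame).** A *frame* for a family $\mathcal F$ of optimal rules consists of:

- a set $W$ of bounds that are finite in every rule of $\mathcal F$, whose subset of hidden bounds is denoted $H$;
- for each $w\in W$, a dyadic box $Q_w\subseteq J$;
- for each $w\in W$, a set $S_w\subseteq W\setminus H$ of bounds with distinct axes, which contains $w$ if $w$ is visible.

For all $R,R'\in\mathcal F$ and $w\in W$, we require:

- **(F1)** if $b_j(R)=b_j(R')$ for all $j\in W$, then $R=R'$;
- **(F2)** the position of $p_w(R)$ lies in $Q_w$, and $\xi_j(p_w(R))$ is finite for $j\in S_w$;
- **(F3)** for $j\in S_w$, the boxes $Q_w$ and $Q_j$ have the same side on the axis of $j$;
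- **(F4)** for every bound $j\notin S_w\cup H$, we have $\xi_j(p_w(R))<b_j(R')$.

Put $\gamma_w=1$ for a visible bound and $\gamma_w=3$ for a hidden one.

**Theorem 1 (Counting).** *Suppose that the positions of all observations belong to a set that is $K$-spread in $J$. There is a constant $C$, depending only on $n$, such that every framed family satisfies*
$$|\mathcal F|\le C\prod_{w\in W}\phi_w,\qquad\text{where }\ \phi_w=K(1+d(Q_w))\,\mu(Q_w)^{\gamma_w/4}.$$

*Proof sketch.* Revealing binary digits of a bound splits the family, but also shrinks the boxes of all witnesses not yet separated from that bound. We look for a set of bounds for which the gain exceeds the cost. Once the hidden bounds are eliminated, the inequality $\omega(4-\omega)\le4$ shows that such a set exists unless the sets $S_w$ are the edges of a permutation. In that case the witnesses form chains. □

## 3 ACEDIA on Random States

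### 3.1 Complexity

**Definition 6 (Smooth sequence).** Random states $s_1,\dots,s_N\in[0,1[^n$ form a *$\rho$-smooth sequence* if each $s_t$ has conditional density at most $\rho$ given $s_1,\dots,s_{t-1}$.

Independent uniform states form a $1$-smooth sequence. A trajectory of any system in the cube is $\rho$-smooth if its initial state and its independent additive noise terms have densities at most $\rho$. No stationarity or mixing is required.

**Proposition 2.** *Let $s_1,\dots,s_N$ be $\rho$-smooth. In state mode, let $X=\{s_t\}$ and $M=\rho N$. In pair mode, let $X=\{(s_{t+1}(\mathrm v),s_t):t<N\}$ and $M=\rho^2N$. For a dyadic box $J$, let $K_J$ be the least $K\ge1$ for which $X$ is $K$-spread in $J$. Then $\mathbb E\,K_J^{2n+2}=O(1)$, uniformly in $J$, $N$ and $\rho$.*

In the next theorem the maximum is inside the expectation, so $T$ may be chosen after all the states are known.

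**Theorem 2 (Program size).** *Let $s_1,\dots,s_N$ be $\rho$-smooth.*

*(a) Let $n\ge1$, and let $T$ range over all finite subsets of $\{s_1,\dots,s_N\}\times\mathbb R^n$. Then*
$$\mathbb E\max_T|P_{\mathcal O}(T)|=O\big((\rho N)^{(n+3)/2}\big).$$

*(b) Let $n\ge2$, and let $T$ range over all subsets of $\{(s_t,s_{t+1}):t<N\}$. Then*
$$\mathbb E\max_T|P_{\mathcal O}(T)|=O\big((\rho^2N)^{(n+1)/2}\big).$$

*(c) Let $n\ge3$, and let $T$ range over the sets in (a) whose successors take at most $q$ values in each variable. Then*
$$\mathbb E\max_T|P_{\mathcal O}(T)|=O\big(q^2(\rho N)^{n/2}\big).$$

*Proof sketch.* Group the rules by a dyadic box surrounding their witnesses and apply Theorem 1. Each of the $2n$ body bounds contributes $1/4$ to the exponent. Each of the two head bounds contributes $3/4$ in (a), $1/4$ in (b), and nothing in (c). □

The admissible sets $T$ are closed under taking subsets, so the theorem also controls the intermediate programs of ACEDIA.

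**Proposition 3 (Memory and time).** *In each setting of Theorem 2, let $B$ be the stated bound. For any admissible $T$, processed in any order, ACEDIA holds $O(B)$ rules at its peak, in expectation. If $|T|\le N$ and its domination tests are replaced by the witness test of Proposition 1, it uses $O(N^2B)$ unit-cost operations in expectation.*

### 3.2 Tightness

No adaptive choice of successors is needed to attain these exponents.

**Theorem 3 (Lower bounds).** *For each $n$ in the corresponding range of Theorem 2, there are systems on the unit cube, independent of $N$, with the following properties as $N\to\infty$.*

*(a) A deterministic $C^\infty$ map, observed at $N$ independent uniform states, gives $\mathbb E|P_{\mathcal O}(T)|=\Omega(N^{(n+3)/2})$.*

*(b) A Markov chain with $(3/2)^n$-smooth trajectories, observed along one trajectory of $N$ states, gives $\mathbb E|P_{\mathcal O}(T)|=\Omega(N^{(n+1)/2})$.*

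*(c) A deterministic map with two values, observed at $N$ independent uniform states, gives $\mathbb E|P_{\mathcal O}(T)|=\Omega(N^{n/2})$.*

*Proof sketch.* Pair the facets of a body so that each pair can slide along a staircase with about $\sqrt N$ steps. In (a), two facets are instead paired with the endpoints of the head, and each of these pairs has about $N$ positions. □

By comparison, the $N=g^n$ states of a full grid give only $O(N^2)$ rules, whatever their successors. For $n\ge2$, random sampling is therefore polynomially worse than a grid on the system in (a).

The last case has a purely geometric form. A *maximal empty box* of a finite set is an inclusion-maximal open axis-parallel box, possibly unbounded, that avoids the set.

**Theorem 4 (Subsets of random points).** *Fix $n\ge3$, and let $X$ consist of $N$ independent uniform points of $[0,1]^n$. Then*
$$\mathbb E\max_{Y\subseteq X}\#\{\text{maximal empty boxes of }Y\}=\Theta(N^{n/2}).$$

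Up to a constant factor, this is the square root of the worst-case number for arbitrary point sets.

## 4 Conclusions

For a fixed number of variables, we have determined how fast an optimal continuum logic program can grow on random states, in the three settings of Table 1. Randomness of the states alone limits the exponent to $(n+3)/2$. Noise in the transitions lowers it by one when $n\ge2$. The lower bounds apply to any algorithm that lists the optimal program, so better data structures cannot remove this growth.

The exponents of $N$ are sharp, but we have not optimized the dependence on $\rho$ or on $n$. The constants produced by our induction are large. It remains open which exponents occur for restricted classes of dynamics, such as polynomial maps.

## A Appendix: proofs of Section 2

### Proof of Proposition 1

Given a conflict-free rule, enlarge each body interval in turn as far as possible without creating a conflict. Then shrink the head to the hull of the values observed from the body. Later steps only make earlier enlargements harder, so the result is optimal. It dominates the original rule.

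Now let $R$ be optimal. Its head must be the stated hull. If the head is non-empty, transitions attaining its upper and lower endpoints, with signs $+$ and $-$, witness the head bounds.

Consider a finite endpoint of a body interval. Every extension of the interval past this endpoint creates a conflict. Since $T$ is finite, some transition has its coordinate exactly at the endpoint, its other coordinates in their body intervals, and its value $y$ outside the head. The endpoint is therefore excluded from the interval, and $R$ is standard. With the appropriate sign, this transition is a witness.

Conversely, let $R$ be standard and conflict-free, with a witness for each finite bound, and let an optimal rule $R'$ dominate it. If $b_w(R')>b_w(R)$ for some $w$, the witness of $w$ conflicts with $R'$. Hence $R'=R$. □

### Proof of Theorem 1

A frame for a family is also a frame for each subfamily. We first record three facts.

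**Separation.** *If $w,j\in W$, $j$ is visible, and $Q_w,Q_j$ have disjoint sides on the axis of $j$, then the inequality in (F4) holds for $w$ and $j$.*

This uses only (F2). It is trivial if $\xi_j(p_w(R))=-\infty$. Otherwise $\xi_j(p_w(R))<\xi_j(p_j(R))$. The coordinates of $p_j(R)$ and $p_j(R')$ on this axis lie in one interval, which does not contain that of $p_w(R)$. Hence $\xi_j(p_w(R))<\xi_j(p_j(R'))=b_j(R')$.

**Determination.** *On $\mathcal F$, the value $b_w$ is determined by the values $b_j$ with $j\in(S_w\cup H)\setminus\{w\}$. If $w$ is hidden, the values with $j\in S_w$ suffice.*

If two rules agree on these bounds, Definition 3 and (F4) allow (1) to be applied in both directions. For the second assertion, a witness of one head bound has $\xi_j=-\infty$ for the other head bound $j$.

**Closing.** *Deleting $j$ from $W$ and from every $S_w$ leaves a frame if either $b_j$ is constant on $\mathcal F$, or $j$ is visible and belongs to no $S_w$ with $w\ne j$.*

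In the first case, (F1) is clear, and (F4) follows from $\xi_j(p_w(R))<b_j(R)=b_j(R')$. In the second case, (F4) already holds for $j$, and (F1) follows from Determination.

Let $\nu_w$ be the number of values of $b_w$ on $\mathcal F$. The position of the witness determines this value. This is clear for visible $w$. For hidden $w=(0,\varepsilon)$, it is the minimum of $-\varepsilon y$ over all transitions from the state of the witness. Thus
$$\nu_w\le K(1+d(Q_w))\,\mu(Q_w),\qquad\text{and so}\qquad \nu_w^{\gamma_w/4}\le\phi_w.\tag{2}$$

Put $\Phi=\prod_{w\in W}\phi_w$, and define the *size* of the frame as $\sigma=|W|+\sum_w|S_w|$. It is at most $(2n+2)(n+2)$. We prove by induction that frames of size at most $\sigma$ satisfy $|\mathcal F|\le C_\sigma\Phi$, with constants $1=C_0\le C_1\le\cdots$ depending only on $n$. If $W=\emptyset$, then $|\mathcal F|\le1$ by (F1). Assume $W\ne\emptyset$.

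**Case 1: $M|Q_w|\le1$ for some $w$.** By (2), $\nu_w\le\phi_w$. Split $\mathcal F$ according to $b_w$ and close $w$ in each part. Induction gives $|\mathcal F|\le\nu_wC_{\sigma-1}\Phi/\phi_w\le C_{\sigma-1}\Phi$.

From now on, $M|Q_w|>1$ for all $w\in W$. For a visible $j\in W$, define its *load*
$$\omega(j)=\sum_{w:\,j\in S_w}\gamma_w .$$
Let $D\subseteq W\setminus H$ be non-empty and let $\tau\ge0$ be an integer. For each $j\in D$, cut the side of $Q_j$ on the axis of $j$ into $2^\tau$ equal parts. A rule $R$ *selects* the tuple of parts containing the corresponding coordinates of the witnesses $p_j(R)$, $j\in D$. Call $D$ *cheap* if there is an integer $r\ge0$ such that
$$\sum_{j\in D}\omega(j)\ge4r+1\tag{3}$$
and, for every $\tau$, the rules of $\mathcal F$ select at most $|D|2^{r\tau}$ tuples.

**Case 2: there is a cheap set $D$.** Cut $Q_w$ into $2^\tau$ equal parts along the axis of each $j\in S_w\cap D$. Let $Q_w^\tau(R)$ be the piece containing the position of $p_w(R)$. Let $\tau(R)$ be the least $\tau\ge1$ for which these boxes violate (F3) or one of them has volume at most $1/M$. It exists because $Q_j^\tau(R)$ shrinks for $j\in D$.

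Group the rules by $\tau=\tau(R)$ and by the boxes $(Q_w^\tau(R))_{w\in W}$. At depth $\tau-1$, condition (F3) holds, so the selected tuple determines all the boxes. Each box has at most $2^m$ pieces at the next depth. For a given $\tau$ there are therefore $O(2^{r(\tau-1)})$ groups.

Consider one group and its boxes $Q_w^\tau$. If $j\in S_w\setminus D$, neither $Q_w$ nor $Q_j$ was cut on the axis of $j$, because axes within $S_w$ and within $S_j$ are distinct. So (F3) can fail only for $j\in S_w\cap D$ with $j\ne w$. The two sides are then different dyadic intervals of equal length, hence disjoint. Delete each such $j$ from $S_w$. By Separation, this gives a frame for the group.

The new frame either has smaller size, or has size $\sigma$ and falls under Case 1. In both situations the group has at most $C_{\sigma-1}\Phi'$ rules, where $\Phi'$ is the product for the new frame.

All boxes at depth $\tau-1$ have volume greater than $1/M$. Hence
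$$\mu(Q_w^\tau)\le\mu(Q_w)\,2^{-(\tau-1)|S_w\cap D|},\qquad 1+d(Q_w^\tau)\le(1+d(Q_w))(1+m\tau).$$
Since $\sum_w\gamma_w|S_w\cap D|=\sum_{j\in D}\omega(j)$, inequality (3) gives
$$\Phi'\le\Phi\,(1+m\tau)^{2n+2}\,2^{-(\tau-1)(r+1/4)}.$$
Summing over the groups,
$$|\mathcal F|\le O(C_{\sigma-1}\Phi)\sum_{\tau\ge1}(1+m\tau)^{2n+2}\,2^{-(\tau-1)/4}=O(C_{\sigma-1}\Phi).$$

**Case 3: no set is cheap, and $H\ne\emptyset$.** Every load is at most $4$, since a singleton of load at least $5$ is cheap with $r=1$. Choose $h\in H$. Each $j\in S_h$ receives load $3$ from $h$ and load $1$ from itself, so it belongs only to $S_h$ and $S_j$.

By Determination, $\nu_h\le\prod_{j\in S_h}\nu_j$. Together with (2), this gives
$$\nu_h\le\nu_h^{3/4}\prod_{j\in S_h}\nu_j^{1/4}\le\phi_h\prod_{j\in S_h}\phi_j.$$
Split $\mathcal F$ according to $b_h$ and close $h$. Each $j\in S_h$ now belongs only to $S_j$ and can be closed as well. These deletions divide $\Phi$ by $\phi_h\prod_{j\in S_h}\phi_j$. Induction gives $|\mathcal F|\le C_{\sigma-1}\Phi$.

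**Case 4: no set is cheap, and $H=\emptyset$.** Fix $i\in W$. No two rules of $\mathcal F$ satisfy $b_j(R)<b_j(R')$ for all $j\in S_i$. Otherwise (F4) and (1) would give $b_i(R')\le b_i(R)$, although $i\in S_i$.

Take $D=S_i$, and number the parts for each $j$ in increasing order of $b_j$. Each line of direction $(1,\dots,1)$ in $\{1,\dots,2^\tau\}^{S_i}$ then contains at most one selected tuple. Each such line contains a point with an entry equal to $1$, so there are at most $|S_i|2^{(|S_i|-1)\tau}$ lines.

As $S_i$ is not cheap, (3) must fail for $r=|S_i|-1$. This means that
$$\sum_{j\in S_i}(4-\omega(j))\ge4.\tag{4}$$
Here $\omega(j)$ is just the number of sets $S_i$ containing $j$. Summing (4) over $i$ gives
$$4|W|\le\sum_{j\in W}\omega(j)(4-\omega(j))\le4|W|.$$
Equality holds throughout. Hence every load is $2$, and equality in (4) gives $|S_i|=2$. It follows that $S_i=\{i,\pi(i)\}$ for a permutation $\pi$ of $W$ without fixed points.

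Let $j=\pi(i)$. If $b_i(R)<b_i(R')$, then (1) and (F4) force
$$\xi_j(p_i(R))\ge b_j(R')>\xi_j(p_i(R')).$$
Take one rule for each value of $b_i$, in increasing order. Along their witnesses of $i$, the value $\xi_i$ increases strictly and $\xi_j$ decreases strictly. These values are finite by (F2), and the axes of $i$ and $j$ differ. The positions thus form a chain in $Q_i$, so
$$\nu_i\le K(1+d(Q_i))\,\mu(Q_i)^{1/2}\le\phi_i^2.$$

By Determination, $b_{\pi(i)}$ determines $b_i$. On a cycle $\Gamma$ of $\pi$, any one value therefore determines all the others. The number of tuples $(b_i)_{i\in\Gamma}$ is at most
$$\min_{i\in\Gamma}\phi_i^2\le\prod_{i\in\Gamma}\phi_i,$$
because $|\Gamma|\ge2$ and every $\phi_i\ge1$. Multiplying over the cycles and using (F1) gives $|\mathcal F|\le\Phi$. This completes the induction. □

## B Appendix: proofs of Section 3

### Proof of Proposition 2

By successive conditioning, any $k$ of the states have joint density at most $\rho^k$. In pair mode, split $X$ according to the parity of $t$. Within one class, $k$ positions involve $2k$ distinct states, so their joint density is at most $\rho^{2k}$.

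A union of two $\kappa$-spread sets is $2\kappa$-spread. It therefore suffices to treat a family of at most $N$ points, any $k$ of which have joint density at most $(M/N)^k$.

For a dyadic box $Q$, a union bound gives
$$\Pr(Q\text{ contains at least }k\text{ points})\le\frac{(M|Q|)^k}{k!}.\tag{5}$$
Fix two axes. The ordered tuples in $Q^k$ that increase on the first axis and are monotone on the second have volume at most $2|Q|^k/k!^2$. Thus $Q$ contains a chain of length $k$ on these axes with probability at most $2(M|Q|)^k/k!^2$.

Use $k!\ge(k/e)^k$, and let $\kappa\ge e^2$. Take $k=\lceil\kappa(1+d(Q))\mu(Q)\rceil$ in the first estimate and $k=\lceil\kappa(1+d(Q))\mu(Q)^{1/2}\rceil$ in the second. Then $Q$ violates Definition 4 for $K=\kappa$ with probability at most $(1+m^2)e^{-\kappa(1+d(Q))}$.

At most $(2m)^d$ dyadic boxes in $J$ have $d(Q)=d$. If also $e^\kappa\ge4m$, the family fails to be $\kappa$-spread with probability at most
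$$(1+m^2)\sum_{d\ge0}(2m)^de^{-\kappa(1+d)}\le2(1+m^2)e^{-\kappa}.$$
This tail bound proves the claim. □

### Proof of Theorem 2

Use state mode for (a) and (c), and pair mode for (b), with $X$ and $M$ as in Proposition 2. Let $\alpha$ be the exponent in the statement. In all three cases $\alpha\ge3/2$.

The body of an optimal rule determines its head, and its finite endpoints are coordinates of sample states. At most $2nN+1$ rules therefore have fewer than two finite body bounds. We set these aside.

For any other rule, define a dyadic box $L=\prod_kL_k$, its *location*. If $a_k$ and $c_k$ are both finite, $L_k$ is the smallest dyadic interval containing both. They then lie in different halves of $L_k$. Otherwise $L_k=[0,1[$. The state of every witness lies in the closure of the body and in $[0,1[^n$, hence in $L$.

**Locations with $M|L|\ge1$.** Put $J=L$ in state mode and $J=[0,1[\,\times L$ in pair mode. Halve all sides of $J$ to obtain $2^m$ boxes. Group the rules of location $L$ by their set $W$ of finite bounds, the signs of their witnesses, and the box $Q_w$ containing the position of each witness. There are $O(1)$ groups.

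In a group, let $S_w$ consist of the visible $j\in W$ for which $\xi_j(p_w(R))$ is finite and $Q_w,Q_j$ have the same side on the axis of $j$. The first condition depends only on the sign of the witness.

The set $S_w$ cannot contain two opposite body bounds, because their witnesses lie in different halves of $L_k$. It cannot contain both head bounds, because one of the two values $\xi_{0,\pm}$ is $-\infty$. So its axes are distinct. Conditions (F1)–(F3) are immediate. Condition (F4) holds for $j\notin W$ because $b_j=+\infty$. For the other relevant $j$, either $\xi_j=-\infty$ or Separation applies. We have a frame, with $d(Q_w)=m$ for every $w$.

In (c), split each group further according to its head, which has at most $q^2+1$ possibilities, and close the head bounds. The sum of the remaining exponents $\gamma_w/4$ is at most $(2n+6)/4$ in (a), $(2n+2)/4$ in (b), and $2n/4$ in (c). These are the three values of $\alpha$.

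By Theorem 1, for every admissible $T$, the number of rules of location $L$ is
$$O\big(K_J^{2n+2}(M|L|)^\alpha\big),$$
with an extra factor $q^2$ in (c). This bound does not depend on $T$. By Proposition 2, its expectation is $O((M|L|)^\alpha)$, with the same extra factor.

**Locations with $M|L|<1$.** Let $Z$ be the number of sample states in $L$. By Definition 3, witnesses of different body bounds have different states. So no remaining rule has location $L$ unless $Z\ge2$, and at most $(Z+1)^{2n}$ do in that case.

Estimate (5) holds for the states in either mode, since $M\ge\rho N$. The expectation of this bound is therefore at most
$$\sum_{k\ge2}(k+1)^{2n}\frac{(M|L|)^k}{k!}=O\big((M|L|)^2\big)=O\big((M|L|)^{3/2}\big).$$

**Summation.** For $\beta>1$, the sum over all dyadic boxes in $[0,1[^n$ is
$$\sum_L|L|^\beta=(1-2^{1-\beta})^{-n}.$$
Apply this with $\beta=\alpha$ and $\beta=3/2$. The total is $O(N+M^{3/2}+M^\alpha)=O(M^\alpha)$, times $q^2$ in (c). Summing over the $n$ head variables finishes the proof. □

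### Proof of Proposition 3

After processing a subset $T'$, ACEDIA holds $P_{\mathcal O}(T')$. For a new transition, it replaces each conflicting rule by at most $2n+1$ standard conflict-free revisions. These revisions and the unchanged rules include all the new optimal rules [13, Th. 2, Prop. 5]. The peak number of rules is thus $O(\max_{T'\subseteq T}|P_{\mathcal O}(T')|)$, and Theorem 2 applies.

If $|T|\le N$, one scan of the processed transitions tests the witness condition for a candidate in $O(N)$ operations. There are only polynomially many candidates, so removing duplicates by sorting costs $O(\log N)$ per candidate. There are at most $N$ steps, which gives the time bound. □

### Proof of Theorem 3

We work in larger cubes. Rescaling them to the unit cube does not change the number of rules. The head variable is $\mathrm v_1$, and $N$ is large.

**Test rules.** We use parameters $\theta_k\in[1,1.1]\cap(1+\eta_k\mathbb Z)$, with steps $\eta_k\le0.1$. Each parameter vector $\theta$ will define a conflict-free standard rule $R_\theta$ in which a designated body bound $j_k$ has value $\theta_k$. The designated bounds are $j_0=(1,-)$ and $j_k=(k,+)$ for $k\ge1$.

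Call a transition a *stop* for $(\theta,k)$ if its value $y$ is outside the head of $R_\theta$, its state satisfies all body bounds except $j_k$, and
$$\theta_k\le\xi_{j_k}<\theta_k+\eta_k.$$
Suppose $\theta$ has a stop for every $k$. An optimal rule dominating $R_\theta$ then has $b_{j_k}\in[\theta_k,\theta_k+\eta_k[$ for every $k$, and so determines $\theta$. Distinct such vectors therefore give distinct optimal rules.

In each construction, we will check that the transition from $s_t$ is a stop for any prescribed $(\theta,k)$ with probability $\Omega(1/N)$, conditionally on $s_1,\dots,s_{t-1}$. Allot to each $k$ its own $\lfloor N/(2n+2)\rfloor$ of the disjoint pairs $(s_1,s_2),(s_3,s_4),\dots$, and examine the transition from the first state of each pair. Successive conditioning shows that all stops for $\theta$ are present with probability $\Omega(1)$. Consequently
$$\mathbb E|P_{\mathcal O}(T)|=\Omega\Big(\prod_k\eta_k^{-1}\Big).\tag{6}$$

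**Geometry for (a) and (b).** Let $e_1,\dots,e_n$ be the unit vectors, and put
$$z_0=-e_1,\qquad z_k=e_k-e_{k+1}\ \ (0<k<n),\qquad z_n=e_n.$$
Let $U_k$ be the open cube of $\ell_\infty$-radius $1/4$ centered at $z_k$. For $\theta=(\theta_0,\dots,\theta_n)$, the body of $R_\theta$ has endpoints
$$a_1=-\theta_0,\qquad c_k=\theta_k\ \ (1\le k\le n),\qquad a_{k+1}=\theta_k-2\lambda\ \ (0<k<n),$$
where $\lambda=\theta_n$ in (a) and $\lambda=1$ in (b).

Let $E_k$ be the set of states such that:

- $\xi_{j_k}\in\,]\theta_k+\eta_k/2,\ \theta_k+\eta_k[$;
- $x_{k+1}\in\,]a_{k+1},\ a_{k+1}+\eta_k/2[$, if $0<k<n$;
- all other coordinates lie in $]-1/4,1/4[$.

Then $E_k\subseteq U_k$, and its states satisfy all body bounds except $j_k$. Its volume is $\Omega(\eta_k)$ for $k\in\{0,n\}$ and $\Omega(\eta_k^2)$ otherwise. For $0<k<n$, the difference $x_k-x_{k+1}$ is less than $2\lambda$ on the body and greater than $2\lambda$ on $E_k$.

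**(a)** Choose $C^\infty$ functions $\chi_k$ with values in $[0,1]$, equal to $1$ on $U_k$ and supported within $\ell_\infty$-distance $1/3$ of $z_k$. Their supports are disjoint. Set
$$f(x)=\chi_0(x)\,x_1+\chi_n(x)\,x_n+\sum_{0<k<n}\chi_k(x)\,\frac{x_k-x_{k+1}}2.$$
The system is $x\mapsto f(x)e_1$ on $[-2,2]^n$. Give $R_\theta$ the head $[-\theta_0,\theta_n]$.

At most one term of $f$ is non-zero at any point. On the body, the first term lies in $[-\theta_0,0]$ and the others lie in $[0,\theta_n]$. So $R_\theta$ is conflict-free. On $E_0$ we have $f<-\theta_0$, and on every other $E_k$ we have $f>\theta_n$. Thus every sample state in $E_k$ gives a stop.

Take $\eta_0=\eta_n=1/N$ and $\eta_k=N^{-1/2}$ otherwise. Each $E_k$ has volume $\Omega(1/N)$. Then (6) gives $\Omega(N^{2+(n-1)/2})=\Omega(N^{(n+3)/2})$.

**(b)** Define $f$ to be $x_1$ on $U_0$, to be $x_n$ on $U_n$, to be $2$ on $U_k\cap\{x_k-x_{k+1}>2\}$ for $0<k<n$, and to be $0$ elsewhere. Consider the chain
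$$s_{t+1}=f(s_t)e_1+\zeta_t,$$
where $s_1$ and the $\zeta_t$ are independent and uniform on $[-4,4]^n$. It stays in $[-6,6]^n$, and after rescaling it is $(3/2)^n$-smooth. Before rescaling, each state has conditional density exactly $8^{-n}$ on $[-2,2]^n$.

On the body, $-\theta_0\le f\le\theta_n$. Hence the head $[-\theta_0-4,\ \theta_n+4]$ makes $R_\theta$ conflict-free. Take all steps equal to $\eta=N^{-1/2}$.

From $E_0$ or $E_n$, the successor leaves the head with probability at least $\eta/16$, and these regions have volume $\Omega(\eta)$. From any other $E_k$, where $f=2$, it leaves the head with probability at least $1/10$, and the region has volume $\Omega(\eta^2)$. Every stop thus has conditional probability $\Omega(1/N)$, and (6) gives $\Omega(N^{(n+1)/2})$.

**(c)** Read coordinate indices cyclically in $\{1,\dots,n\}$. Let $f(x)=1$ if $x_k-x_{k+1}>2$ for some $k$, and $f(x)=0$ otherwise. The system is $x\mapsto f(x)e_1$ on $[-2,2]^n$.

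For $\theta=(\theta_1,\dots,\theta_n)$, take $c_k=\theta_k$, $a_{k+1}=\theta_k-2$, head $\{0\}$, and all steps equal to $N^{-1/2}$. Since $f=0$ on the body, $R_\theta$ is conflict-free. Define $E_k$ as above, now imposing the condition on $x_{k+1}$ for every $k$. It has volume $\Omega(1/N)$, and $f=1$ on it. Hence (6) gives $\Omega(N^{n/2})$. □

### Proof of Theorem 4

Give all the points of $Y$ the same successor. The maximal empty boxes of $Y$ are then the bodies of the optimal rules with an empty head, for any one head variable. Theorem 2(c), with $q=1$, gives the upper bound.

For the lower bound, use construction (c) above and let $Y=\{x\in X:f(x)=1\}$. Every test body avoids $Y$. If $X$ meets all the regions $E_k$ for $\theta$, any maximal empty box containing that test body determines $\theta$. The expected number of such vectors is $\Omega(N^{n/2})$. □
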